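# The Exact Type-Dependent Price of Anarchy of First-Price Auctions for Autobidding Agents with Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous first-price auctions without reserve prices, where agents have return-on-investment (ROI) and budget constraints that hold in expectation. Each agent has a *type* in $[0,1]$, her sensitivity to payments. For fractionally subadditive (XOS) valuations, Colini-Baldeschi et al. (SODA 2026) bound the liquid price of anarchy (POA) of coarse correlated equilibria by a function $P(t_{\max})\in[2,2.189)$ of the largest type. We improve this theorem in three ways.

First, we determine the POA with budgets for every type set, for additive, submodular and XOS valuations, and for mixed Nash, correlated and coarse correlated equilibria. It equals $2$ for mixed Nash and correlated equilibria of additive agents whose types are all positive, and $P(t_{\max})$ in every other case. This answers their open question on mixed Nash equilibria.

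Second, these guarantees hold against the best *randomized* allocation, whose liquid welfare can be $n$ times their benchmark when there are $n$ agents.

Third, without budgets we obtain a bound for XOS valuations that is strictly below $P(t_{\max})$ whenever the smallest type $t_{\min}$ is positive. It is exact for coarse correlated equilibria whenever $t_{\min}\le 1-1/e$.

## 1 Introduction

***Background and Motivation.*** An advertiser who uses an autobidder specifies an objective, an ROI target and a budget, and leaves the individual bids to software. Objectives differ. A *value maximizer* (type $0$) ignores payments as long as her constraints hold, a *utility maximizer* (type $1$) subtracts them in full, and intermediate types subtract a fraction. Efficiency is measured by *liquid welfare* [7], which counts each agent's value only up to her budget. We ask exactly how much liquid welfare first-price auctions can lose for a given set of types.

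***State of the Art.*** For additive valuations without budgets, the POA is $2$ for value maximizers [6, 11]. It is about $2.188$ when value and utility maximizers are mixed [6]. Liaw, Mehta and Zhu [12] add budgets and study value maximizers with deterministic bids. They obtain a POA of $2$ against the best deterministic allocation, but of $n$ against the best randomized allocation.

The closest work is by Colini-Baldeschi, Klumper, Kroll, Leonardi, Schäfer and Tsikiridis [4]. Let $W_0$ be the principal branch of the Lambert function, let $\theta=1+\frac12W_0(-2e^{-2})\approx0.797$, and let

$$
P(t)=\begin{cases}2,& t\le\theta,\\[2pt] 1+\dfrac{t}{1+W_0(-e^{-t-1})},& t>\theta.\end{cases}
$$

Their main theorem [4, Thm. 4.2] bounds the POA of coarse correlated equilibria (CCE) by $P(t_{\max})$, for XOS valuations and against the best deterministic allocation. With budgets, the bound is tight for CCE. It is tight for mixed Nash equilibria (MNE) if value maximizers are present. For other type sets they leave the POA of MNE between $2$ and $P(t_{\max})$ and pose this gap as an open question. Without budgets, they improve on $P(t_{\max})$ for a single type and for $t_{\min}\ge0.741$.

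***Our Contributions.*** All results concern auctions without reserve prices. Information is complete except in Section 4.3.

1. **A complete classification with budgets.** For additive valuations and $t_{\min}>0$, we lower the bound for MNE and correlated equilibria (CE) from $P(t_{\max})$ to $2$ (Theorem 4.1). For submodular valuations, we show that MNE approach $P(t_{\max})$ for every type set (Theorem 4.2). These two results close the gap left in [4].

2. **A stronger benchmark.** All our upper bounds hold against the best randomized allocation (Theorem 3.1). The bound $P(t_{\max})$ also holds for Bayes–Nash equilibria with independent XOS valuations and ex-ante constraints. There it is tight for every type set, even for additive valuations (Theorem 4.3).

3. **Exact bounds without budgets.** For additive valuations and $t_{\min}>0$, the POA of MNE and CE is $2-t_{\min}$ (Theorem 5.1). For XOS valuations and CCE, we prove a bound $\Psi(t_{\min},t_{\max})$, defined in (2), and show that it is exact whenever $t_{\min}\le1-1/e$ (Theorem 5.2).

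| Budgets | Valuations | Equilibria | Types | Bounds in [4] | Exact POA |
|---|---|---|---|---|---|
| yes | additive | MNE, CE | $t_{\min}>0$ | $[2,P(t_{\max})]$ | $2$ |
| yes | submodular, XOS | MNE, CE | $t_{\min}>0$ | $[2,P(t_{\max})]$ | $P(t_{\max})$ |
| yes | all three classes | MNE, CE | $t_{\min}=0$ | $P(t_{\max})$ | $P(t_{\max})$ |
| yes | all three classes | CCE | any | $P(t_{\max})$ | $P(t_{\max})$ |
| no | additive | MNE, CE | $t_{\min}>0$ | $\le P(t_{\max})$† | $2-t_{\min}$ |
| no | XOS | CCE | $t_{\min}\le1-1/e$ | $\le P(t_{\max})$† | $\Psi(t_{\min},t_{\max})$ |

*Table 1: The last column holds for both benchmarks, while the bounds in [4] concern the deterministic one. †Smaller upper bounds are given in [4] for a single type and for $t_{\min}\ge0.741$.*

***Overview and Significance of Our Results.*** For MNE and CE of additive agents, the POA is discontinuous in the types. With budgets it is about $2.188$ for the type set $\{0,1\}$, but $2$ for $\{\varepsilon,1\}$ with any $\varepsilon>0$. In fact, such an equilibrium can have a ratio above $2$ only if some value maximizer always wins every item she values.

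Without budgets, take the type set $\{\frac12,1\}$. The bound of [4] is $2.188$. The true POA is about $1.923$ for CCE with XOS valuations, and $3/2$ for CE with additive valuations.

Our classification of the budget-free case is not complete. In particular, we do not determine the POA of CCE when $1-1/e<t_{\min}<t_{\max}$, nor the POA of MNE beyond additive valuations when $t_{\min}>0$.

***Our Techniques.*** The bound of $2$ uses no smoothness argument. We show that a CE of the constrained game is a CE of an unconstrained game with rescaled valuations. Such multipliers are familiar from work on pacing [2, 5]. For additive valuations, the rescaled game splits into single-item auctions, whose CE were characterized by Feldman, Lucier and Nisan [8].

For the randomized benchmark, we use the randomized bid of Syrgkanis and Tardos [14] in the type-dependent form of [4]. We apply it to a bundle sampled from the benchmark, as in Bayesian extension theorems [14]. Thinning the sample makes the deviation affordable, so the proxy instances of [4] are not needed.

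The submodular lower bound adapts the grid construction of Christodoulou, Kovács, Sgouritsa and Tang [3]. The budget-free lower bounds use correlated ties, as in [4]. We combine these with XOS valuations that separate an agent's equilibrium bundle from her optimal bundle.

***Further Related Work.*** The study of autobidding equilibria began with Aggarwal, Badanidiyuru and Mehta [1], whose accounting of values against payments underlies most factor-$2$ bounds, including ours. Kroll, Schäfer and Tsikiridis [10] recently developed a budget-feasible form of smoothness that covers several auction formats. Among other results, they bound the POA of CCE of simultaneous first-price auctions by $3$ for budgeted agents with subadditive valuations, a class we do not consider. Liquid welfare guarantees for learning dynamics appear in [9, 13].

## 2 Preliminaries

***Auctions and Valuations.*** There are $n\ge2$ agents and $m$ items. Each item $j$ goes to a highest bidder, who pays her bid $p_j$. Every item has a fixed tie-breaking rule. Valuations $v_i$ are monotone with $v_i(\emptyset)=0$. A valuation is *XOS* if it is a maximum of nonnegative additive functions. In that case every set $S$ has *supporting values* $(v^S_{ij})_{j\in S}$ with $\sum_{j\in S'}v^S_{ij}\le v_i(S')$ for all $S'\subseteq S$, and with equality for $S'=S$. Additive valuations are submodular, and submodular valuations are XOS.

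***Hybrid Agent Model.*** Agent $i$ has a type $\sigma_i\in[0,1]$ and a budget $\mathfrak B_i\in(0,\infty]$. As in [4], ROI targets are normalized to $1$. For a random bid profile $\mathbf B$, let $V_i$ and $\Pi_i$ be her expected value and expected payment. Her *gain* is $V_i-\sigma_i\Pi_i$, and $\mathbf B$ is *feasible* for her if $\Pi_i\le\min(V_i,\mathfrak B_i)$.

An instance is *budget-free* if all budgets are infinite. Its *type set* is $T=\{\sigma_1,\dots,\sigma_n\}$, with minimum $t_{\min}$ and maximum $t_{\max}$.

***Equilibrium Notions.*** Let $\mathbf B$ be feasible for all agents.

- It is a CCE if no agent can increase her gain by an independent random bid that is feasible for her.
- It is a CE if no agent can do so by a feasible *swap*, that is, a randomized function of her own bid vector.
- It is an MNE if it is a CCE and a product distribution.

Every MNE is a CE, and every CE is a CCE.

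***Liquid Price of Anarchy.*** Let $LW=\sum_i\min(V_i,\mathfrak B_i)$. The benchmark $OPT$ of [4] is the largest liquid welfare of a deterministic allocation. We also use

$$
OPT^*=\max\Big\{\sum_i\min\big(\mathbb E[v_i(S_i)],\mathfrak B_i\big)\ :\ S_1,\dots,S_n\text{ random sets},\ \sum_i\Pr[j\in S_i]\le1\ \ \forall j\Big\}.
$$

This is at least the liquid welfare of every randomized allocation. For one item and $n$ agents of value $n$ and budget $1$, we have $OPT=1$ and $OPT^*=n$ [12].

The POA of a class of instances is the supremum of the benchmark divided by $LW$, over all instances and equilibria. We prove upper bounds for $OPT^*$ and lower bounds for $OPT$. Every exact value below therefore holds for both.

Fix optimal sets $S_i$. Replacing $S_i$ by $\emptyset$ with a suitable probability, we may assume that $O_i:=\mathbb E[v_i(S_i)]\le\mathfrak B_i$. Given an equilibrium, let $C_i=\sum_j\Pr[j\in S_i]\,\mathbb E[p_j]$. Then

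$$
\sum_iO_i=OPT^*,\qquad \sum_iC_i\le\sum_j\mathbb E[p_j]=\sum_i\Pi_i\le LW.\tag{1}
$$

***The Function $\Psi$.*** For $t,z\in[0,1]$, let

$$
L_t(z)=\int_0^z\frac{dx}{1-tx}.
$$

Thus $L_0(z)=z$, and $L_t(z)=-\ln(1-tz)/t$ for $t>0$. We read $(1-t)L_t(z)$ as $0$ when $t=1$. The integrand shows that $L_t(z)$ is nondecreasing in $t$ and that $(1-t)L_t(z)$ is nonincreasing in $t$. For $0\le\ell\le h\le1$, define

$$
\Psi(\ell,h)=\min_{0<z\le1}\frac{\max\{L_h(z),\ 1+(1-\ell)L_\ell(z)\}}{z}.\tag{2}
$$

**Fact 2.1.** *We have $\Psi(0,h)=P(h)$, and $\Psi(\ell,h)<P(h)$ for $\ell>0$. If $h>\theta$, there is $z\in(0,1)$ with $L_h(z)=1+z$ and $P(h)=(1+z)/z$.*

The proof is in Appendix A.

For $tz<1$, let $F_{t,z}$ be the distribution on $[0,z]$ with CDF $(1-tz)/(1-tx)$. If $X\sim F_{t,z}$, then

$$
\mathbb E[X]=R_{t,z}:=z-(1-tz)L_t(z),\qquad (1-tx)\Pr[X\le x]\le1-tz\quad\text{for all }x\ge0.\tag{3}
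$$

***Known Lower Bounds.*** We use three results of [4, Thms. 4.3–4.5]. All concern additive valuations and the benchmark $OPT$.

- **(L1)** With budgets and type set $\{t\}$, the POA of CCE is at least $P(t)$.
- **(L2)** Without budgets and with type set $\{0,t\}$, $t>0$, the POA of MNE is at least $P(t)$.
- **(L3)** With budgets and any type set, the POA of MNE is at least $2$.

A lower bound for a type set extends to every finite superset. For each missing type, add an agent who values nothing, bids $0$ and loses all ties. We use this without further mention.

## 3 Smoothness Against a Randomized Benchmark

**Lemma 3.1.** *Let $\mathbf B$ be a CCE of an XOS instance, let agent $i$ have type $t$, and let $z\in(0,1]$ satisfy $tz<1$. Then*

$$
L_t(z)\,(V_i-t\Pi_i)\ge zO_i-C_i .
$$

*Proof.* Agent $i$ draws $S=S_i$ and, independently, $\xi\in[0,z]$ with density $1/((1-t\xi)L_t(z))$. She bids $\xi v^S_{ij}$ on each $j\in S$ and $0$ elsewhere.

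If she wins the set $A$, she pays $\xi\sum_{j\in A\cap S}v^S_{ij}\le\min(v_i(A),v_i(S))$. Since $\mathbb E[v_i(S)]=O_i\le\mathfrak B_i$, the deviation is feasible.

Let $q_j$ be the highest bid of the other agents on item $j$. Her realized gain is at least

$$
\sum_{j\in S}(1-t\xi)\,v^S_{ij}\,\mathbf 1[\xi v^S_{ij}>q_j].
$$

Integrating over $\xi$ gives $\sum_{j\in S}(zv^S_{ij}-q_j)^+/L_t(z)$. The bids $q_j$ are independent of $S$, and $\mathbb E[q_j]\le\mathbb E[p_j]$. Her expected gain is therefore at least $(zO_i-C_i)/L_t(z)$. The CCE condition completes the proof. ∎

**Theorem 3.1.** *Every CCE of an XOS instance satisfies $OPT^*\le P(t_{\max})\,LW$. If the instance is budget-free, then $OPT^*\le\Psi(t_{\min},t_{\max})\,LW$.*

*Proof.* Let $h=t_{\max}$. Let $\ell=t_{\min}$ if the instance is budget-free, and $\ell=0$ otherwise. Take a minimizer $z$ in (2), and put $\Gamma=z\Psi(\ell,h)$. Since $L_h(z)$ is finite, $hz<1$. We show that every agent $i$ satisfies

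$$
zO_i-C_i+\Pi_i\le\Gamma\min(V_i,\mathfrak B_i).\tag{4}
$$

**Case 1:** $V_i\le\mathfrak B_i$. Let $t=\sigma_i$. By Lemma 3.1, the left side of (4) is at most $L_t(z)(V_i-t\Pi_i)+\Pi_i$. This is affine in $\Pi_i\in[0,V_i]$, so it is at most

$$
\max\{L_t(z),\,1+(1-t)L_t(z)\}\,V_i .
$$

Since $\ell\le t\le h$, monotonicity in $t$ bounds this by $\Gamma V_i$.

**Case 2:** $V_i>\mathfrak B_i$. Then $\ell=0$, so $\Gamma\ge1+z$. Both $O_i$ and $\Pi_i$ are at most $\mathfrak B_i$, which gives (4).

Summing (4) and using (1) yields $z\,OPT^*\le\Gamma\,LW$. Finally, $\Psi(0,h)=P(h)$ by Fact 2.1. ∎

For $t_{\min}>0$, using one endpoint $z$ for all types corresponds to a feasible solution of the POA-revealing program of [4]. Theorem 5.2 shows that no analysis can give a better budget-free bound when $t_{\min}\le1-1/e$.

## 4 Liquid Welfare Guarantees With Budgets

### 4.1 Additive Valuations and Correlated Equilibria

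We first replace each agent's constraints by a multiplier.

**Lemma 4.1.** *Let $\mathbf B$ be a CE. For every agent $i$ there is a finite $s_i\ge\sigma_i$ with two properties.*

1. *Every swap with expected value $v$ and finite expected payment $p$, feasible or not, satisfies $v-s_ip\le V_i-s_i\Pi_i$.*
2. *If $\Pi_i<\mathfrak B_i$, then $s_i\le1$.*

*Proof.* Drop the index $i$ and write $t=\sigma_i$. Let $K$ be the set of pairs $(v,p)$ with $p<\infty$ that swaps attain. It is convex because swaps may randomize. It contains $(V,\Pi)$, and it contains a pair with $p=0$. Define

$$
s=\max\Big\{t,\ \sup\Big\{\frac{v-V}{p-\Pi}:(v,p)\in K,\ p>\Pi\Big\}\Big\},
$$

where $\sup\emptyset=-\infty$. We first claim that

$$
v-tp\le V-t\Pi\qquad\text{for all }(v,p)\in K\text{ with }p\le\Pi.\tag{5}
$$

A pair violating (5) would satisfy

$$
v-p=(v-tp)-(1-t)p>(V-t\Pi)-(1-t)\Pi=V-\Pi\ge0.
$$

It would thus be a feasible improvement, which is impossible.

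Now take $(v,p),(v',p')\in K$ with $p<\Pi<p'$. By (5), their convex combination with payment $\Pi$ has value at most $V$. Equivalently,

$$
\frac{v'-V}{p'-\Pi}\le\frac{V-v}{\Pi-p}.
$$

By (5), the right side is also at least $t$. Hence

$$
s\le\frac{V-v}{\Pi-p}\qquad\text{for all }(v,p)\in K\text{ with }p<\Pi.\tag{6}
$$

Suppose that $\Pi<\mathfrak B$ and that some $(v,p)\in K$ has $v-V>p-\Pi>0$. Mixing it into $(V,\Pi)$ with small weight preserves both constraints and increases the gain. This is impossible, so $s\le1$, which is the second property.

If instead $\Pi=\mathfrak B>0$, then (6) applies to the pair with $p=0$, so $s$ is again finite. The first property follows from the definition of $s$ when $p>\Pi$, from (5) when $p=\Pi$, and from (6) when $p<\Pi$. ∎

Call an additive agent *saturated* if she wins every item of positive value with probability $1$. An agent who is not saturated can increase her expected value, at finite cost, by raising her bid on one item to at least a large constant. By Lemma 4.1, $s_i=0$ is therefore possible only for a saturated value maximizer.

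The next lemma is the characterization of Feldman, Lucier and Nisan [8], applied item by item to the rescaled values. Appendix B proves it for arbitrary tie-breaking.

**Lemma 4.2.** *Let $\mathbf B$ be a CE of an additive instance in which $s_i>0$ for all $i$. Almost surely, for every item $j$, the winner $i$ has $v_{ij}/s_i\ge p_j$, and every other agent $i$ has $v_{ij}/s_i\le p_j$.*

**Theorem 4.1.** *Let $\mathbf B$ be a CE of an additive instance in which no value maximizer is saturated. Then $OPT^*\le2\,LW$. In particular, this holds for every CE of an additive instance with $t_{\min}>0$.*

*Proof.* All multipliers are positive, so Lemma 4.2 applies. We show that $O_i\le\min(V_i,\mathfrak B_i)+C_i$ for every agent $i$.

**Case 1:** $\Pi_i=\mathfrak B_i$. Feasibility gives $\min(V_i,\mathfrak B_i)=\mathfrak B_i\ge O_i$.

**Case 2:** $\Pi_i<\mathfrak B_i$. Then $s_i\le1$, so $v_{ij}\le p_j$ almost surely on the event that $i$ loses $j$. Hence

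$$
v_{ij}\le v_{ij}\Pr[i\text{ wins }j]+\mathbb E[p_j].
$$

Multiplying by $\Pr[j\in S_i]\le1$ and summing over $j$ gives $O_i\le V_i+C_i$. We also have $O_i\le\mathfrak B_i$.

Summing over agents and using (1) proves the theorem. ∎

### 4.2 Submodular Valuations and Mixed Nash Equilibria

The construction in (L2) needs an agent who pays for an item that is worthless to her. We replace her by many agents who compete with each other and exactly exhaust their budgets.

**Theorem 4.2.** *For every type set, the POA of MNE with budgets and submodular valuations is at least $P(t_{\max})$.*

*Proof.* Let $t=t_{\max}$. By (L3), we may assume $t>\theta$. Take $z$ from Fact 2.1, and put $a=1-tz$ and $R=R_{t,z}=z-a(1+z)$. Then

$$
\frac{1+R}{a+R}=\frac{(1+z)(1-a)}{z(1-a)}=P(t).\tag{7}
$$

For a large integer $q$, let

$$
d=\lceil q\ln(1/a)\rceil,\qquad\rho=1-\frac1q,\qquad\omega=\frac d{d-1},\qquad\bar x=\frac{\omega(1-\rho^{d-1})}t .
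$$

Let $H$ be the CDF given by $H(x)=\rho\,(1-tx/\omega)^{-1/(d-1)}$ on $[0,\bar x]$. It has an atom of mass $\rho$ at $0$ and no other atoms. For $x\in[0,\bar x]$,

$$
(\omega-tx)H(x)^{d-1}=\omega\rho^{d-1},\qquad(1-tx)H(x)^d=\rho^d\,\frac{1-tx}{(1-tx/\omega)^{\omega}}\le\rho^d.\tag{8}
$$

The last step is Bernoulli's inequality. For $x>\bar x$, both left sides are smaller than at $\bar x$.

*The instance.* There are agents $0,1,\dots,d$, all of type $t$. The items are the points of the grid $[q]^d$ and one private item for each agent $i\ge1$. Agent $0$ wins ties on the grid, and each other agent wins ties on her private item. An *$i$-line* is a set of $q$ grid items that differ only in coordinate $i$.

Agent $0$ is additive, has no budget, values each grid item at $1$, and bids $0$ everywhere.

Each agent $i\ge1$ independently draws a uniform $c_i\in[q]$ and a bid $X_i$ from $H$ conditioned on being positive. She bids $X_i$ on the grid items with $i$-th coordinate $c_i$, and $0$ on all other items. Her bid on any fixed grid item thus has CDF $H$. Let her budget $\mathfrak B_i$ be her expected payment under this profile, and let

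$$
v_i(S)=\omega\cdot\#\{i\text{-lines that meet }S\}+\mathfrak B_i\cdot\mathbf 1[S\text{ contains her private item}].
$$

This valuation is submodular. Since she always wins her private item, the profile is feasible for her.

*Equilibrium.* We show that no deviation helps, even if the constraints are ignored. The price of a grid item has CDF $H^d$. Agent $0$ gains $\rho^d$ per grid item, which is optimal by (8).

Fix $i\ge1$ and an $i$-line. The highest competing bid is the same on all items of the line and has CDF $H^{d-1}$. Suppose that her highest bid on the line is $x$. She wins some item of the line with probability at most $H(x)^{d-1}$, and whenever she does, she pays at least $x$ on the line. By (8), she gains at most $\omega\rho^{d-1}$ from the line.

Her strategy attains this bound, because it places exactly one positive bid on each $i$-line, and that bid lies in $(0,\bar x]$. She also gets her private item for free. The profile is therefore an MNE.

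*Welfare.* Let $R_q=\int_0^{\bar x}(1-H(x)^d)\,dx$ be the expected price of a grid item. Then $\sum_{i\ge1}\mathfrak B_i=q^dR_q$, so $LW=q^d(\rho^d+R_q)$. Giving the grid to agent $0$ and each private item to its owner shows that $OPT\ge q^d(1+R_q)$.

As $q\to\infty$, we have $\omega\to1$, $\rho^d\to a$ and $\bar x\to z$. Moreover, $H(x)^d\to a/(1-tx)$ for $x<z$. Bounded convergence gives $R_q\to R$, and (7) completes the proof. ∎

We can now classify the POA with budgets.

**Corollary 4.1.** *Fix a type set, a valuation class among additive, submodular and XOS, and an equilibrium notion among MNE, CE and CCE. With budgets, the POA is $2$ if valuations are additive, the notion is MNE or CE, and $t_{\min}>0$. In every other case it is $P(t_{\max})$. This holds for both $OPT$ and $OPT^*$.*

*Proof.* The upper bounds are Theorems 3.1 and 4.1. For submodular and XOS valuations, the lower bound is Theorem 4.2. For additive valuations, use (L1) for CCE. For MNE and CE, use (L2) if $t_{\min}=0<t_{\max}$, and (L3) otherwise. ∎

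### 4.3 Private Valuations

Now let the valuations be drawn independently from known distributions with finite support, while types and budgets remain fixed. A strategy maps an agent's valuation to a random bid. The expectations in $V_i$ and $\Pi_i$ now also range over the valuations, so the constraints hold ex ante.

A *Bayes–Nash equilibrium* is a feasible strategy profile with no feasible improving deviation. The benchmark is the largest liquid welfare of a randomized allocation rule that sees all valuations.

**Theorem 4.3.** *In this model, for every type set, the POA of Bayes–Nash equilibria with budgets is $P(t_{\max})$ for additive, submodular and XOS valuations.*

*Proof.* For the upper bound, let $S_i$ be the bundle of agent $i$ under the optimal rule, thinned as in Section 2. In Lemma 3.1, she draws $S$ from the conditional law of $S_i$ given her valuation. The pair $(v_i,S)$ has the law of $(v_i,S_i)$ and is independent of the other agents' bids. The proofs of Lemma 3.1 and Theorem 3.1 then apply unchanged.

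For the lower bound, (L3) covers $t_{\max}\le\theta$. Otherwise, replace the grid in Theorem 4.2 by a single item, which agent $0$ values at $1$. Independently, each agent $i\ge1$ values it at $\omega$ with probability $1/q$, in which case she bids $X_i$. Otherwise she values it at $0$ and bids $0$. Define the budgets and private items as before.

All valuations are now additive, and the bid of each agent $i\ge1$ on the contested item again has CDF $H$. By (8), all agents play best responses. The ratio is at least $(1+R_q)/(\rho^d+R_q)$, which tends to $P(t_{\max})$. ∎

## 5 Improved Liquid Welfare Guarantees Without Budgets

Throughout this section, $\ell=t_{\min}$ and $h=t_{\max}$. In the constructions, agent $1$ has type $\ell$ and agent $2$ has type $h$.

### 5.1 Additive Valuations and Correlated Equilibria

**Theorem 5.1.** *For budget-free additive instances and every type set with $\ell>0$, the POA of MNE and of CE is $2-\ell$.*

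*Proof.* Consider a CE. Lemma 4.1 gives $\ell\le s_i\le1$ for all $i$. Fix an item $j$, and let $k$ be its random winner. If $k$ does not have the highest value for $j$, then Lemma 4.2 gives $\max_iv_{ij}\le p_j$ and $v_{kj}\ge\ell p_j$. Hence, whoever wins,

$$
\max_iv_{ij}\le v_{kj}+(1-\ell)p_j\qquad\text{almost surely.}
$$

Take expectations and sum over $j$. Since $OPT^*=\sum_j\max_iv_{ij}$, (1) yields $OPT^*\le(2-\ell)LW$.

For the lower bound, take two items with values $(1-\ell,\ell)$ for agent $1$ and $(0,1)$ for agent $2$. Both agents bid $(0,1)$, and agent $1$ wins ties.

Agent $1$ has value $1$, payment $1$ and gain $1-\ell$. No bid gains her more than $1-\ell$ on the first item or more than $0$ on the second. Agent $2$ can win the second item only by paying more than its value, and the first item is worthless to her. Every feasible deviation therefore gives her value $0$. The profile is an MNE with $LW=1$ and $OPT=2-\ell$. ∎

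### 5.2 XOS Valuations and Coarse Correlated Equilibria

**Theorem 5.2.** *For budget-free XOS instances and every type set with $\ell\le1-1/e$, the POA of CCE is $\Psi(\ell,h)$.*

The proof uses the following claim, which we prove in Appendix C.

**Claim 5.1.** *Let $0<\ell\le1-1/e$ and $\ell\le h\le1$. Suppose that $z\in(0,1)$ satisfies $L_h(z)=1+(1-\ell)L_\ell(z)=:\Gamma$. Define*

$$
a=1-hz,\qquad g=\frac{1-\ell z}{1-\ell},\qquad y=\frac{z-a\Gamma}{g\Gamma-z},\qquad w=gy.
$$

*Then $a\le1-\ell$ and $0<y\le w\le z$. Moreover, $R_{h,z}+yR_{\ell,z}=w$ and $(1+y)/(a+w)=\Gamma/z$.*

*Proof of Theorem 5.2.* The upper bound is Theorem 3.1. For the lower bound, let $c=(1-\ell)L_\ell(1)$.

**Case 1:** $L_h(1)\le1+c$. Taking $z=1$ in (2) gives $\Psi(\ell,h)\le1+c$.

Consider two items with additive values $(1,0)$ for agent $1$ and $(0,c)$ for agent $2$. Draw $X\sim F_{\ell,1}$, let both agents bid $(X,c)$, and let agent $1$ win ties. By (3), she pays $R_{\ell,1}+c=1$ in expectation. The profile is thus feasible and her gain is $1-\ell$. By (3) again, no deviation gains more. As in Theorem 5.1, every feasible deviation gives agent $2$ value $0$. The profile is a CCE with $LW=1$ and $OPT=1+c$.

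**Case 2:** $L_h(1)>1+c$ and $\ell=0$. Then $h>0$, and the bound follows from (L2) and Fact 2.1.

**Case 3:** $L_h(1)>1+c$ and $\ell>0$. By continuity, some $z\in(0,1)$ satisfies the equation in Claim 5.1, and $\Psi(\ell,h)\le\Gamma/z$. We use the notation of the claim.

*The instance.* For a large integer $k$, let $\beta=4\sqrt k/\ell$. There are two sets $A,A'$ of $k$ items each, and three further items $j_0,j_1,j_2$. The valuations are

$$
\begin{aligned}
v_1(S)&=\max\{w|S\cap A|,\ y|S\cap A'|\}+\beta\,\mathbf 1[j_1\in S],\\
v_2(S)&=\max\{|S\cap A|,\ ak\,\mathbf 1[j_0\in S]\}+\beta\,\mathbf 1[j_2\in S].
\end{aligned}
$$

Both are XOS. Draw a price for each item independently:

- on $A$, from $F_{h,z}$;
- on $A'$, as $y$ times a sample from $F_{\ell,z}$;
- on $j_0$, equal to $0$;
- on $j_1$ and $j_2$, uniformly from $\{0,\beta/2\}$.

Both agents bid these prices. Agent $2$ wins ties on $j_0$ and $j_2$, and agent $1$ wins all other ties.

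By Claim 5.1, agent $1$ has value $wk+\beta$ and expected payment $wk+\beta/4$. Agent $2$ has value $ak+\beta$ and expected payment $\beta/4$. The profile is thus feasible. With $\gamma_1=(1-\ell)w$ and $\gamma_2=a$, the gain of agent $i$ is

$$
k\gamma_i+\beta-\sigma_i\beta/4.\tag{9}
$$

*Equilibrium.* It suffices to show that no deterministic bid, feasible or not, gains more than (9). Fix such a bid for agent $i$. Let $Y$ and $Y'$ be the two terms inside her maximum, evaluated on the set she wins. Let $\Pi$ be her expected payment for items other than $j_i$. We claim that

$$
\max(\mathbb E[Y],\mathbb E[Y'])-\sigma_i\Pi\le k\gamma_i.\tag{10}
$$

For agent $2$, each item of $A$ contributes at most $a$ to $\mathbb E[Y]-h\Pi$ by (3), and $Y'\le ak$.

For agent $1$, each item of $A'$ contributes at most $y(1-\ell z)=\gamma_1$ to $\mathbb E[Y']-\ell\Pi$ by (3). A bid $x\in[0,z]$ on an item of $A$ contributes $(w-\ell x)\,a/(1-hx)$ to $\mathbb E[Y]-\ell\Pi$. This ratio of affine functions is monotone on $[0,z]$, and bids above $z$ are worse than $z$. The contribution is therefore at most $\max\{aw,\,w-\ell z\}$. This is at most $\gamma_1$, because $a\le1-\ell$ and $w\le z$. Payments for the remaining items only decrease these expressions, which proves (10).

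Each of $Y$ and $Y'$ is either constant or a sum of $k$ independent variables with values in $[0,1]$. Its standard deviation is thus at most $\sqrt k/2$, and

$$
\mathbb E[\max(Y,Y')]\le\max(\mathbb E[Y],\mathbb E[Y'])+\sqrt k .
$$

On item $j_i$, the deviation gains at most $\max\{\beta/2,\ \beta-\sigma_i\beta/2\}=\beta-\sigma_i\beta/2$. Its total gain is therefore at most

$$
k\gamma_i+\sqrt k+\beta-\sigma_i\beta/2.
$$

Since $\sqrt k\le\sigma_i\beta/4$, this does not exceed (9). The profile is a CCE.

*Welfare.* We have $LW=(a+w)k+2\beta$. Giving $A$ to agent $2$ and $A'$ to agent $1$ shows that $OPT\ge(1+y)k$. As $k\to\infty$, the ratio of these two quantities tends to $(1+y)/(a+w)=\Gamma/z\ge\Psi(\ell,h)$. ∎

Case 1 uses only additive valuations, and it contains every single type $t\le1-1/e$. It thus shows that the upper bound $1-(1-t)\ln(1-t)/t$ of [4, Thm. 4.1] is tight for $0<t<1-1/e$, a range in which [4] has no matching lower bound.

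## Appendix

### A Missing Material of Section 2

*Proof of Fact 2.1.* The function $(1+z)/z$ is decreasing. The function $L_h(z)/z=\int_0^1dx/(1-hzx)$ is nondecreasing in $z$, and strictly increasing if $h>0$. The definition of $\theta$ gives $-\ln(1-\theta)=2\theta$, that is, $L_\theta(1)=2$.

If $h\le\theta$, then $L_h(1)\le2$, so $\Psi(0,h)=2$, attained at $z=1$.

If $h>\theta$, the two functions cross at some $z<1$, and the minimum is attained there. With $a=1-hz\in(0,1)$, the equation $L_h(z)=1+z$ becomes $ae^{-a}=e^{-h-1}$. Thus $a=-W_0(-e^{-h-1})$, and

$$
\Psi(0,h)=\frac{1+z}z=1+\frac h{1-a}=P(h).
$$

Finally, let $\ell>0$, and let $z$ be the minimizer for $\Psi(0,h)$. Since $(1-\ell)L_\ell(z)<z$, the second ratio in (2) is strictly below $P(h)$ at $z$. Decreasing $z$ slightly preserves this and makes the first ratio strictly smaller than $P(h)$ as well. ∎

### B Missing Material of Section 4

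*Proof of Lemma 4.2.* Fix an item with price $p$ and bids $b_i$. Write $u_i=v_{ij}/s_i$, and number the agents so that $u_1\ge u_2\ge\cdots$. Define the *utility* of agent $i$ as $u_i-b_i$ if she wins the item and $0$ otherwise. By Lemma 4.1 and additivity, no swap that changes only $b_i$ can increase her expected utility. We use three swaps.

*The winner's rescaled value is at least $p$.* Replace $b_i$ by $\min(b_i,u_i)$. Where $b_i>u_i$, the new utility is $0$. The old utility there is negative if she won and $0$ otherwise. So she almost surely never wins with a bid above $u_i$.

*The price is at least $u_2$.* Suppose that the essential infimum $\underline p$ of $p$ is below $u_2$. Choose $0<\varepsilon<(u_2-\underline p)/2$. The event $E=\{p<\underline p+\varepsilon\}$ has positive probability, and some agent $i\in\{1,2\}$ loses with probability at least $1/2$ conditional on $E$. Replace her bid by $\max(b_i,\underline p+\varepsilon)$.

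Outside $E$, her bid changes only where she was losing, and her new utility there is nonnegative. On $E$, she now always wins. She pays at most $\varepsilon$ more where she won before, and gains $u_i-\underline p-\varepsilon>\varepsilon$ where she lost before. Her expected utility increases, a contradiction.

*If $u_1>u_2$, then agent $1$ wins almost surely.* Suppose that she loses with probability $\gamma>0$. By the first two steps, $p=u_2$ almost surely on that event. Replace her bid by $\max(b_1,u_2+\varepsilon)$. She gains $u_1-u_2-\varepsilon$ where she lost, and pays at most $\varepsilon$ more where she won. Her expected utility rises by at least $\gamma(u_1-u_2-\varepsilon)-\varepsilon$. This is positive for small $\varepsilon$, a contradiction.

The last two steps show that, almost surely, every loser $i$ has $u_i\le u_2\le p$. ∎

### C Missing Material of Section 5

*Proof of Claim 5.1.* We have $g\ge1$ and $\Gamma>1>z$. By (3),

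$$
R_{h,z}=z-a\Gamma>0,\qquad R_{\ell,z}=z-g(\Gamma-1).
$$

Hence $0<y\le w$. Since $g-R_{\ell,z}=g\Gamma-z$, we also get $w-yR_{\ell,z}=R_{h,z}$. The last identity in the claim follows from

$$
1+y=\frac{\Gamma(g-a)}{g\Gamma-z},\qquad a+w=\frac{z(g-a)}{g\Gamma-z}.
$$

By monotonicity in the type, $(1-h)\Gamma=(1-h)L_h(z)\le(1-\ell)L_\ell(z)=\Gamma-1$. Thus $h\Gamma\ge1$, and

$$
a=e^{-h\Gamma}\le1/e\le1-\ell.
$$

It remains to prove $w\le z$. Since $g\ge1$, we have $w\le(z-a\Gamma)/(\Gamma-z)$. It therefore suffices to show

$$
\frac\Gamma z\,(z+a)\ge1+z.\tag{11}
$$

Put $r=hz=1-a$. Then $r\le z$ and $\Gamma/z=L_r(1)=\sum_{i\ge0}r^i/(i+1)$.

**Case 1:** $r\ge3/4$. The series shows that $(L_r(1)-1)/r$ is increasing in $r$. It exceeds $1$ at $r=3/4$, because $L_{3/4}(1)=\frac43\ln4>1.84$. So the left side of (11) is at least

$$
(1+r)(1+z-r)=1+z+r(z-r)\ge1+z.
$$

**Case 2:** $r<3/4$. By monotonicity in the type,

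$$
\frac{a\Gamma}z=(1-r)L_r(1)\ge\tfrac14L_{3/4}(1)>0.46.
$$

Since $\ell\le1-1/e$, monotonicity also gives

$$
1+z-\Gamma=\int_0^z\Big(1-\frac{1-\ell}{1-\ell x}\Big)dx\le1-(1-\ell)L_\ell(1)\le1-\frac1{e-1}<0.42.
$$

Hence $\Gamma+a\Gamma/z>1+z$, which proves (11). ∎
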